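# Counterfactual inference when the form of the unobserved confounding is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unit-level counterfactual inference from $n$ heterogeneous units, each observed once in $p$ dimensions, in the exponential family model of Shah, Dwivedi, Shah and Wornell. Their method must be given a set $K$ that contains the effects of the hidden confounder. We show that this set need not be known. One estimator attains the standard error rate for a known $K$, up to a factor $R^{2/m}\log R\log p$, simultaneously for every $K$ described by a semidefinite program of size $R$. It needs $(6p)^{2m}$ units and runs in time polynomial in their number. For polynomial $R$, the loss is $p^{\epsilon}$ in polynomial time and $\log p$ in quasi-polynomial time. A statistical query lower bound gives a tradeoff of the same form. The interactions are unknown and sparse, and may be strong. Our main tool shows that, on Gaussian inputs, every semidefinite relaxation is matched by a single low-degree polynomial. It also yields stretched-exponential size lower bounds for arbitrary semidefinite relaxations of the injective norm of a random tensor.

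## 1 Introduction

Suppose a streaming service has logged one long sequence of recommendations and responses for each of its users. It would like to know how a given user would have responded to other recommendations. Tastes and moods that were never logged affect both what was shown and how it was received.

Shah et al. (2022) address this question by modeling the $p$ observed variables of a unit as an exponential family. The interactions are common to all units, and the hidden confounder $z$ determines a linear parameter $\theta(z)\in\mathbb R^p$. One sample cannot determine $p$ free numbers, so they assume that $\theta(z)$ lies in a known set $K$ and minimize a convex loss over it. In their examples, $K$ consists of linear or sparse combinations of known vectors.

However, $K$ describes the action of variables that nobody has measured. When it is unknown, the usual remedies assume that the matrix of unit-level parameters has low rank, or that each unit has close neighbors in the sample. Simple populations violate both assumptions. If each user has $\sqrt p$ out of $p^2$ generic tastes, the matrix has full rank, and polynomially many users contain no similar pair.

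We ask whether an efficient method can do without $K$, and even without knowing what kind of set it is.

**Summary of contributions.**

1. We give an estimator that receives no information about $K$ and competes with every semidefinite-representable $K$ at once (Theorem 1). In polynomial time it handles unknown dictionaries, mixtures of factor models, quadratic effects and switching hidden states, with up to $p^{1-\epsilon}$ hidden degrees of freedom per unit.
2. We deduce guarantees for counterfactual distributions and means, uniformly over interventions (Theorem 2).
3. We show that statistical query algorithms face a tradeoff of the same form (Proposition 1).
4. We prove that the Gaussian width of any semidefinite-representable set is certified, within a factor $1+\epsilon$, by a polynomial of degree polylogarithmic in the size of the representation (Theorem 3). Proposition 2 applies this outside causal inference.

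**Outline.** Section 2 reviews earlier work, Section 3 gives the model and the algorithm, and Sections 4 and 5 state the results. Section 6 sketches the main proof and Section 7 discusses limitations. Full proofs are in the appendices.

**Notation.** Throughout, $p\ge2$, $g$ is a standard Gaussian vector and $\mathbb B$ is the Euclidean unit ball. The support function of a set $K$ is $h_K(\xi)=\sup_{\theta\in K}\langle \xi,\theta\rangle$, and its Gaussian width is $w(K)=\mathbb E h_K(g)$. For $M\in\mathbb R^{n\times p}$ with rows $M_i$, put $|M|^2=n^{-1}\sum_i\|M_i\|^2$. The off-diagonal part of $\Theta$ is $\Theta^\circ$. The cone $\mathsf{SoS}_{2m}$ consists of sums of squares of real polynomials of degree at most $m$ in $\xi$. Projections are orthogonal. Constants $C$ are absolute, and constants $c$ depend only on $\alpha,\beta,d$ from Assumption 1.## 2 Background and related work

**Exponential family learning.** Dagan et al. (2021) estimate an Ising model from one sample when its parameter lies in a known class. Shah et al. (2022) carry this approach to heterogeneous units. Paschalidis et al. (2026) allow unknown low-rank fields, with an interaction matrix known up to scale. Sood and Shah (2026b) treat two unknown fields whose labels lie in a known class. Sood and Shah (2026a) list continuous latent spaces and overlapping components as open directions. Our results allow both.

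**Unit-level counterfactual inference.** Nuclear norm methods (Athey et al., 2021) rely on approximately low rank. Nearest neighbor methods (Dwivedi et al., 2022) rely on similar units. Our regularizer belongs to a hierarchy whose first level is equivalent to the nuclear norm.

**Convex relaxations.** The closest algorithmic work is by Hazan and Ma (2016). They bound the Rademacher complexity of a sum-of-squares relaxation designed for dictionary learning, as Barak and Moitra (2016) do for tensor completion. We make the certificate of low complexity an optimization variable, so that no structure has to be specified. Diakonikolas et al. (2025) also combine sum-of-squares norms with Talagrand's comparison inequality.

The closest predecessor of Theorem 3 is due to Lee et al. (2015). They use quantum entropy to approximate positive semidefinite factorizations by low-degree squares, with degree polynomial in the inverse error. After Gaussian smoothing, we obtain degree polylogarithmic in the inverse error. Kothari et al. (2017) obtain accuracy of this kind for linear programs. Hopkins et al. (2017) relate sum-of-squares algorithms to eigenvalues of low-degree *matrix* polynomials and ask about scalar polynomials. To our knowledge, Theorem 3 is the first such comparison between scalar polynomials and general semidefinite relaxations with a Gaussian objective.

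## 3 Problem formulation and algorithm

### 3.1 Causal mechanism and model

Unit $i$ has covariates $v_i$, interventions $a_i$, outcomes $y_i$ and an unobserved confounder $z_i$. We observe $x_i=(v_i,a_i,y_i)$, which has $p$ coordinates. Each coordinate ranges over $[-1,1]$ or $\{-1,1\}$, with uniform base measure $\nu_t$.

As in Shah et al. (2022), units do not interfere, and potential outcomes are independent of the interventions given $(v,z)$. The counterfactual distribution of unit $i$ under an intervention $\tilde a$ is therefore $f_{i,\tilde a}=f(y\mid \tilde a,v_i,z_i)$.

We condition on $z_1,\dots,z_n$, which are arbitrary. The $x_i$ are then independent, with densities
$$f(x\mid z_i)\propto\exp\big(\langle\theta_i^\star,x\rangle+x^\top\Theta^\star x\big).\tag{1}$$
Let $\theta^\star\in\mathbb R^{n\times p}$ have rows $\theta_i^\star$. Let $\Lambda$ be the set of symmetric matrices whose rows have $\ell_1$ norm at most $\beta$ and whose diagonal vanishes at binary coordinates.

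**Assumption 1.** The entries of $\theta^\star$ lie in $[-\alpha,\alpha]$. The matrix $\Theta^\star$ lies in $\Lambda$ and has at most $d$ nonzero entries per row.

The constants $\alpha,\beta,d$ are known and need not be small. The graph of $\Theta^\star$ is unknown.

**Remark (the $\ell_1$ bound alone does not suffice).** Consider the unconfounded model with $\theta=0$ and $\Theta=\mathbf 1\mathbf 1^\top/(4p)$. Given $x$, draw $z\sim N(\bar x/2,1/(2p))$, where $\bar x$ is the mean coordinate. Then $x$ given $z$ follows (1) with $\theta=z\mathbf 1$ and $\Theta=0$. Moreover, $|z|\le1$ except with probability $2e^{-p/4}$.

Polynomially many units cannot distinguish these two descriptions, even if $K=\{z\mathbf 1:|z|\le1\}$ is known. Yet in the first, switching $p/2$ interventions from $-1$ to $1$ shifts every outcome's field by $1/2$. In the second it has no effect. Thus the guarantee for $\Theta^\star$ stated by Shah et al. (2022) under the $\ell_1$ bound needs a further condition. We use none of their results.

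### 3.2 A norm that searches for structure

To show that a set has small Gaussian width, it suffices to exhibit a polynomial that dominates its support function and has small Gaussian mean. We let the algorithm look for that polynomial.

**Definition 1.** For $M\in\mathbb R^{n\times p}$, let
$$\|M\|_{(m)}=\inf\Big\{\mathbb Eq(g)+\frac1n\sum_i\gamma_i\ :\ q\in\mathsf{SoS}_{2m},\ \ \gamma_i\ge0,\ \ q(\xi)+\gamma_i-\langle\xi,M_i\rangle\in\mathsf{SoS}_{2m}\text{ for all }i\Big\}.$$
The *complexity* of $\theta\in\mathbb R^{n\times p}$ is
$$\mathcal C_m(\theta)=\min_{P}\max\big\{1,\ \operatorname{rank}P,\ \|\theta(I-P)\|_{(m)}\big\},$$
where $P$ ranges over projections.

The constraints are semidefinite jointly in $(M,q,\gamma)$. For $m=1$, the norm is within a factor two of the nuclear norm divided by $\sqrt n$.

### 3.3 An efficient algorithm

Put $\eta_i=\theta_i+2\Theta^\circ x_i$ and $\psi_t(\eta,b)=\log\int e^{\eta x+bx^2}\nu_t(dx)$. We use the convex pseudo-likelihood loss (Besag, 1975)
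$$\mathcal L(\theta,\Theta)=\frac1n\sum_{i,t}\big[\psi_t(\eta_{it},\Theta_{tt})-\eta_{it}x_{it}-\Theta_{tt}x_{it}^2\big].$$

**Fit$(\bar\theta,\rho)$.**

- Minimize $\mathcal L$, to additive accuracy $1$, over $\theta\in[-\alpha,\alpha]^{n\times p}$ and $\Theta\in\Lambda$ with $\|\theta-\bar\theta\|_{(m)}\le\rho$. Call the result $(\theta',\Theta')$.
- Form $\tilde\Theta$ by keeping $\Theta'_{tu}$ only if it is among the $d$ entries of largest magnitude in both row $t$ and row $u$.
- Return $\tilde\Theta$ and $\tilde\theta_i=\theta_i'+2(\Theta'-\tilde\Theta)^\circ x_i$.

**Round$(\tilde\theta,r,\tau)$.**

- Find a symmetric $B$ and a matrix $M$ with $\|B\|_F^2\le\tau$, $\|M\|_{(m)}\le\tau$ and $|\tilde\theta(I-B)-M|\le r$.
- Let $Q$ project onto the eigenvectors of $B$ with eigenvalue above $1/2$. Let $J$ equal $(I-B)^{-1}$ on the range of $I-Q$ and zero on the range of $Q$.
- Return $\bar\theta=\tilde\theta Q+MJ$.

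**The estimator.** Let $c_1\ge1$ be the constant in Lemma 6. For each $\tau=1,2,4,\dots,2^{\lceil\log_2p\rceil}$, start from $\tilde\theta=0$ and $r=\alpha\sqrt p+10c_1\sqrt\tau$. Perform the updates
$$\bar\theta\leftarrow\text{Round}(\tilde\theta,r,\tau),\qquad(\tilde\theta,\tilde\Theta)\leftarrow\text{Fit}(\bar\theta,10\sqrt\tau\,r),\qquad r\leftarrow(10c_1\sqrt\tau\,r)^{1/2},$$
and repeat them until $r\le20c_1\sqrt\tau$. If a program is infeasible, the output for that $\tau$ is zero.

Measure distances between outputs in the norm $(|\theta|^2+\|\Theta\|_F^2)^{1/2}$. Following Lepski (1991), choose the smallest $\tau$ whose output is within $40c_1\sqrt{\tau'}$ of the output for every larger $\tau'$. This output is $(\hat\theta,\hat\Theta)$. Substituting it in (1) and conditioning on $(\tilde a,v_i)$ gives the estimate $\hat f_{i,\tilde a}$.

The algorithm solves polylogarithmically many convex programs of size $np^{O(m)}$. In the Hermite basis, their Gram matrices have polynomially bounded trace. Enlarging the radii by a constant factor provides slack for numerical solution and changes only constants.

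## 4 Main results

**Definition 2.** A compact convex set $K$ has a *lift of size $R$* if it is a linear image of the intersection of the $R\times R$ positive semidefinite cone with an affine subspace. We take $R\ge2$. The *critical radius* $r_K$ is the smallest $r\ge1$ with
$$w\big((K-K)\cap r\mathbb B\big)\le r^2 .$$

The quantity $r_K^2$ is the standard bound on the squared error of least squares over a known $K$ (Wainwright, 2019, Chapter 13). Clearly $r_K^2\le\max\{1,2w(K)\}$. If $K$ is covered by $e^{\mathcal M}$ unit $\ell_1$ balls, the width above is at most $6r\sqrt{\mathcal M}+2\sqrt{2\log 2p}$. Hence $r_K^2\le C(\mathcal M+\log p)$, which connects $r_K$ to the metric entropy used by Shah et al. (2022).

In the following examples, all vectors, subspaces and functions are unknown.

**Example 1 (linear factors).** The $\theta_i^\star$ lie in a $k$-dimensional subspace. Then $\mathcal C_m(\theta^\star)\le k$.

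**Example 2 (sparse combinations).** Here $\theta(z)=\sum_{j\le k}z_jb_j$, where $\|b_j\|\le\sqrt p$, $\|z\|\le1$, and $z$ has at most $s$ nonzero entries. The set $K=\sqrt s\operatorname{conv}\{\pm b_j\}$ has $R=2k$ and $w(K)\le\sqrt{2sp\log2k}$.

**Example 3 (mixtures of factor models).** Each $\theta_i^\star$ lies in one of $k$ subspaces of dimension $s$, with no separation between them. Let $K$ be the convex hull of their balls of radius $\alpha\sqrt p$. Then $R=k(s+1)$ and $w(K)\le\alpha\sqrt p(\sqrt s+\sqrt{2\log k})$.

**Example 4 (quadratic effects).** Here $\theta_t(z)=z^\top F_tz$, where $z\in\mathbb R^s$, $\|z\|^2\le s$, and the symmetric $F_t$ satisfy $\|\sum_tF_t^2\|_{\rm op}\le p/s$. Replacing $zz^\top$ by any $Z\succeq0$ of trace at most $s$ gives $R=s+1$. The matrix Khintchine inequality gives $w(K)\le\sqrt{2sp\log2s}$.

**Example 5 (switching states).** Here $\theta_t(z)=b_t(z_t)\in[-\alpha,\alpha]$, where the sequence $z_t\in\{1,\dots,k\}$ changes at most $s$ times. The convex hull is the image of a flow polytope, so $R\le Cpk^2s$. Counting sequences gives $w(K)\le\alpha\sqrt{2p(s+1)\log(pk)}$.

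### 4.1 Guarantee for the parameters

**Theorem 1.** Suppose Assumption 1 holds, $m\ge2$ is even, and $n\ge(6p)^{2m}$. The estimator runs in time polynomial in $n$. With probability at least $1-c/p^2$,
$$\frac1n\sum_{i=1}^n\|\hat\theta_i-\theta_i^\star\|^2+\|\hat\Theta-\Theta^\star\|_F^2\le c\,\mathcal C_m(\theta^\star).\tag{2}$$
Moreover, let $K$ be any set that contains all the $\theta_i^\star$ and has a lift of size $R$. Then
$$\mathcal C_m(\theta^\star)\le C\,R^{2/m}\log R\,\log p\cdot r_K^2 .\tag{3}$$
If $m\ge C\log^4R$, the factor $R^{2/m}\log R$ can be dropped.

Substituting the widths above gives the following.

**Corollary 1.** Let $\mathrm{MSE}=|\hat\theta-\theta^\star|^2/p$. With probability at least $1-c/p^2$:

(a) In Example 1, $\mathrm{MSE}\le ck/p$ when $m=2$.

(b) In Examples 2–5, fix $b,\epsilon>0$ and let $k\le p^b$ and $1\le s\le p$. For some constant $m=m(b,\epsilon)$,
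$$\mathrm{MSE}=O\big(p^{\epsilon}\sqrt{s/p}\big).$$

Part (a) is the rate stated by Shah et al. (2022) for known vectors. In Example 2 they state the faster rate $s\log k/p$ for a nonconvex estimator with a known dictionary. Our bound instead follows the worst-case rate of the $\ell_1$ relaxation, whose threshold for consistency is the same.

**Sharpness.** Bound (2) cannot be improved in general: if $\tau$ coordinates of each $\theta^\star_i$ are free, each is observed only once.

For the factor $R^{2/m}$, consider *statistical query* algorithms. Such an algorithm requests population means of functions $\phi(x)\in[-1,1]$, each returned up to a tolerance. It then outputs a rule $\hat\theta(x)$ that maps a unit's own data to an estimate. Lower bounds in this model are standard evidence of computational hardness.

**Proposition 1.** Let $m\ge2$, let $\ell\ge2$ be a power of two, and let $R=\ell^m$ and $p\ge\max\{C,16\ell^4\}$. Take binary variables, $\alpha=1$ and $\Theta^\star=0$. Consider any algorithm making at most $p^{m/16}$ queries of tolerance $p^{-m/16}$. There are a population supported on a polytope $K$ with at most $R$ vertices, and valid query answers, for which
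$$\mathbb E\|\hat\theta(x)-\theta\|^2\ge\frac{R^{1/(2m)}}{C\sqrt{\log R}}\;r_K^2 .$$

### 4.2 Guarantee for the counterfactuals

Let $\operatorname{osc}_t(F)$ be the largest change in $F$ caused by changing coordinate $t$. Like Shah et al. (2022), we need a stability condition to control means.

**Assumption 2.** For all $i$ and $\tilde a$, and all bounded $F$, the distribution $f_{i,\tilde a}$ satisfies $\log\mathbb Ee^{F-\mathbb EF}\le\kappa\sum_t\operatorname{osc}_t(F)^2$.

This holds with constant $\kappa$ under Dobrushin's condition on the interactions among the outcomes (Külske, 2003).

**Theorem 2.** Let $e_i^2=\|\hat\theta_i-\theta_i^\star\|^2+\|\hat\Theta-\Theta^\star\|_F^2$, whose average over units is bounded by (2). Under Assumption 1, for every $i$ and $\tilde a$,
$$\mathsf{KL}(f_{i,\tilde a}\|\hat f_{i,\tilde a})\le c\sqrt p\,e_i .$$
If Assumption 2 also holds, this divergence is at most $c\kappa e_i^2$, and the two mean vectors satisfy $\|\hat\mu_{i,\tilde a}-\mu_{i,\tilde a}\|^2\le c\kappa^2e_i^2$.

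### 4.3 Low-degree polynomials match every semidefinite relaxation

Bound (3) rests on the following result.

**Theorem 3.** Let $K\ni0$ have a lift of size $R$, and let $m\ge2$ be even. There is a polynomial $q$ such that
$$q(\xi)-\langle\xi,\theta\rangle\in\mathsf{SoS}_{2m}\quad\text{for every }\theta\in K,$$
and which can be chosen to satisfy either of the following:

(a) $\mathbb Eq(g)\le CR^{2/m}\log R\cdot w(K)$.

(b) $\mathbb Eq(g)\le(1+\epsilon)\,w(K)$, provided $\epsilon\in(0,1]$ and $m\ge C\epsilon^{-3/2}\log^4(R/\epsilon)$.

No assumption is made on the coefficients or conditioning of the lift.

## 5 Application: size lower bounds for semidefinite relaxations

Theorem 3 turns lower bounds against low-degree polynomials into lower bounds against all semidefinite relaxations. For example, the set $\{z^{\otimes3}:z\in\mathbb R^s,\ \|z\|=1\}$ has width $O(\sqrt s)$. This width is the expected maximum of a Gaussian cubic form on the sphere.

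**Proposition 2.** If $K$ contains this set and has a lift of size $R$, then
$$w(K)\ge\frac{s^{3/4}}{C\log^{9/4}R}.$$
In particular, $w(K)\le s^{3/4-\epsilon}$ requires $R\ge\exp(s^{4\epsilon/9}/C)$.

Bounds of this type are known for the sum-of-squares hierarchy (Hopkins et al., 2017). Proposition 2 applies to every lift.

## 6 Proof sketch for Theorem 1

**Estimation.** With $n\ge(6p)^{2m}$ samples, empirical averages of all polynomials in $\mathsf{SoS}_{2m}$ are controlled by their Gaussian means. The unit ball of $\|\cdot\|_{(m)}$ therefore cannot fit noise, although $q$ is chosen from the data. The same fact separates interactions from confounding: an error in $\Theta$ produces fields that correlate with the noise. Alternating Fit and Round then replaces a global width by a local one.

**Comparison with $K$.** Semidefinite duality writes $h_K(\xi)-\langle\xi,\theta\rangle$ as $\langle A(\xi),B_\theta\rangle$ with both factors positive semidefinite. We approximate a smoothed version of $A$ by a low-degree sum of squares.

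The key step is that, for an averaging operator $\mathsf U$, the matrix $\mathsf UA-(\mathsf U\sqrt A)^2$ is positive semidefinite. An entropy argument shows that, after a little smoothing, the subtracted square carries half of the trace. We can therefore repeat the step on the remainder, and the error falls geometrically. Each extracted square root has been smoothed, so it is nearly of low degree.

## 7 Discussion

In this model, the analyst need not specify how the confounder acts. It suffices that some moderately sized semidefinite program describes a small set containing its effects.

Three limitations remain. Our error bound is an average over units. The required number of units and the programs are large, so the algorithm is of theoretical interest. Finally, the confounder changes only the linear parameter. Extending the comparison to unit-specific interaction graphs, and obtaining the faster rates available at special points of $K$, are open.

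## Appendix

We use the following standard facts about Gaussian space. Write
$$\mathsf U_tF(\xi)=\mathbb EF\big(e^{-t}\xi+\sqrt{1-e^{-2t}}\,g\big).$$
This semigroup multiplies the degree-$j$ Hermite component by $e^{-tj}$. Norms $\|F\|_r$ of functions are Gaussian $L^r$ norms, with the Frobenius norm on matrix values.

Hypercontractivity gives $\|\mathsf U_tF\|_2\le\|F\|_{1+e^{-2t}}$. It also gives $\|F\|_4\le3^{j/2}\|F\|_2$ for polynomials of degree $j$ with values in a Hilbert space. In particular,
$$\|q\|_2\le3^m\,\mathbb Eq\qquad\text{for }q\in\mathsf{SoS}_{2m}.\tag{4}$$
If $q$ has degree at most $2m$, and $u,u'$ are i.i.d. bounded vectors independent of $g$, then
$$\mathbb Eq(g+u)\le\|q\|_2\Big(\sum_{j\le2m}\mathbb E\langle u,u'\rangle^j/j!\Big)^{1/2}.\tag{5}$$
This is Cauchy–Schwarz against the low-degree likelihood ratio (Kunisky et al., 2019).

## A Proof of Theorem 3

Call a matrix polynomial *$D$-square* if it is a sum or average of squares of symmetric matrix polynomials of degree at most $D$. If $S$ is $D$-square, then so is $\mathsf U_tS$, and $\langle S,B\rangle\in\mathsf{SoS}_{2D}$ for every $B\succeq0$.

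### A.1 Extracting squares

For bounded measurable $A(\xi)\succeq0$, put $\operatorname{Ent}(A)=\mathbb E\operatorname{tr}(A\log A)$. The scalar case of the next lemma is due to Miclo (1997).

**Lemma 1.** For $\delta>0$,
$$\operatorname{Ent}(A)-\operatorname{Ent}(\mathsf U_\delta A)\ge\mathbb E\operatorname{tr}A-\|\mathsf U_\delta\sqrt A\|_2^2 .$$

*Proof.* By continuity we may assume that $A$ is uniformly positive definite. For $a,b>0$, the inequality $\log u\ge1-1/u$ at $u=\sqrt{a/b}$ gives $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$.

Apply this to each pair of eigenvalues of two positive definite matrices $X,Y$. Sum with weights equal to the squared inner products of the corresponding eigenvectors. The result is
$$\operatorname{tr}(X\log X-X\log Y-X+Y)\ge\|\sqrt X-\sqrt Y\|_F^2 .$$

Let $(\xi,\xi')$ be standard Gaussian vectors with correlation $e^{-\delta}$. Take $X=A(\xi')$ and $Y=\mathsf U_\delta A(\xi)=\mathbb E[X\mid\xi]$. The left side has mean $\operatorname{Ent}(A)-\operatorname{Ent}(\mathsf U_\delta A)$. The mean of the right side can only decrease if $\sqrt Y$ is replaced by $\mathbb E[\sqrt X\mid\xi]$. It then equals $\|\sqrt A\|_2^2-\|\mathsf U_\delta\sqrt A\|_2^2$. ∎

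In the next two lemmas, $A$ is a measurable matrix function of size at most $R$, with
$$0\preceq A\preceq HI,\qquad\mathbb E\operatorname{tr}A\le R\le H,\qquad L:=\log H\ge1 .$$

**Lemma 2.** For $\delta>0$ and $T\ge54L^2\delta$,
$$\mathsf U_TA=\sum_{k=1}^N\mathsf U_{t_k}\big[(\mathsf U_\delta X_k)^2\big]+A'.$$
Here $N\le6L$ and $t_k\ge T-54L^2\delta$, and
$$0\preceq X_k\preceq\sqrt H\,I,\qquad\sum_k\|X_k\|_2^2\le2R,\qquad\|A'\|_2\le H^{-1/2}.$$

*Proof.* Set $A_1=A$. Suppose that $0\preceq A_k\preceq HI$ and $a:=\mathbb E\operatorname{tr}A_k>H^{-2}$.

Every $\mathsf U_{j\delta}A_k$ has mean trace $a$. By Jensen's inequality, its entropy lies between $a\log(a/R)$ and $a\log H$. This interval has length at most $4La$. Hence, for some integer $0\le j\le8L$, the entropy drops by at most $a/2$ between times $j\delta$ and $(j+1)\delta$. Define
$$X_k=(\mathsf U_{j\delta}A_k)^{1/2},\qquad A_{k+1}=\mathsf U_\delta(X_k^2)-(\mathsf U_\delta X_k)^2 .$$

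The matrix $A_{k+1}(\xi)$ is the conditional mean of $(X_k(\xi')-\mathsf U_\delta X_k(\xi))^2$ given $\xi$. Therefore $0\preceq A_{k+1}\preceq\mathsf U_\delta(X_k^2)\preceq HI$. Lemma 1 gives $\mathbb E\operatorname{tr}A_{k+1}\le a/2$. Also $\|X_k\|_2^2=a$, and
$$\mathsf U_{(j+1)\delta}A_k=(\mathsf U_\delta X_k)^2+A_{k+1}.$$

After $N\le6L$ rounds the mean trace is at most $H^{-2}$. Each round uses time at most $9L\delta$. Compose the identities and apply the semigroup for the remaining time. The remainder satisfies $\|A'\|_2^2\le H\,\mathbb E\operatorname{tr}A'\le H^{-1}$. ∎

### A.2 Reducing the degree

**Lemma 3.**

(a) Let $D\ge1$ be an integer and $0<\lambda\le1/2$. There are $T>0$ with $e^T\le CL/\lambda$ and a $D$-square $S$ such that $\|\mathsf U_TA-S\|_2\le8R\lambda^D+H^{-1/2}$.

(b) If $1/H\le T\le1$ and $D\ge CT^{-3/2}L^4$, there is a $D$-square $S$ such that $\|\mathsf U_TA-S\|_2\le2H^{-1/2}$.

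*Proof of (a).* Apply Lemma 2 with $\delta=1/(54L^2)$ and $T=1+t_0$, where $e^{-2t_0}=2\delta\lambda^2/3$. Fix $k$, and write $X=X_k$ and $\rho=e^{-t_k}\le e^{-t_0}$. Put
$$F(\xi,g)=(\mathsf U_\delta X)\big(\rho\xi+\sqrt{1-\rho^2}\,g\big).$$
The $k$th term in Lemma 2 is $\mathbb E_gF(\xi,g)^2$.

View $F$ as a function of $\xi$ with values in the Hilbert space $\mathcal H$ of square-integrable matrix functions of $g$. Let $F_j$ and $X^{=l}$ denote the Hermite components of $F$ and $X$. The Hermite addition formula gives
$$\|F_j\|_2^2=\sum_{l\ge j}\binom lj\rho^{2j}(1-\rho^2)^{l-j}e^{-2\delta l}\|X^{=l}\|_2^2\le\Big(\frac{\rho^2}{2\delta}\Big)^j\|X\|_2^2,$$
where we used $(2\delta l)^j/j!\le e^{2\delta l}$. Hypercontractivity now gives $\|F_j\|_4\le\lambda^j\|X\|_2$.

Let $\tilde F=\sum_{j\le D}F_j$. Then $\|F-\tilde F\|_4\le\lambda^D\|X\|_2$, and both $\|F\|_4$ and $\|\tilde F\|_4$ are at most $2\|X\|_2$. Pointwise in $\xi$,
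$$\|\mathbb E_g(F^2-\tilde F^2)\|_F\le\|F-\tilde F\|_{\mathcal H}\big(\|F\|_{\mathcal H}+\|\tilde F\|_{\mathcal H}\big).$$
So the $D$-square $\mathbb E_g\tilde F^2$ approximates the $k$th term within $4\lambda^D\|X\|_2^2$ in $L^2$. Summing over $k$ proves (a).

*Proof of (b).* Apply Lemma 2 with $\delta=T/(54L^2)$. We use a theorem of Epperson (1989): the map $f\mapsto\sum_jz^jf^{=j}$ is a contraction on complex Gaussian $L^4$ whenever $|\arg\frac{1-z}{1+z}|\le\pi/3$.

Map the unit disc into this region by
$$\frac{1-z(u)}{1+z(u)}=\Big(\frac{1-u}{1+u}\Big)^{2/3}.$$
Since $z(0)=0$, the $j$th Taylor coefficient of $u\mapsto\sum_lz(u)^lf^{=l}$ is a polynomial of degree at most $j$, real if $f$ is real. By Cauchy's estimate, its $L^4$ norm is at most $\|f\|_4$.

The point $u\in(0,1)$ with $z(u)=e^{-\delta}$ satisfies $1-u\ge\tanh(\delta/2)^{3/2}$. Truncating the Taylor series at degree $D$ approximates $\mathsf U_\delta f$ in $L^4$ within $\|f\|_4\,u^{D+1}/(1-u)$.

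Apply this to each entry of $X_k$. For $D\ge C\delta^{-3/2}L$, we obtain a symmetric polynomial $Y_k$ of degree at most $D$ with $\|\mathsf U_\delta X_k-Y_k\|_4\le H^{-9}$. Since $\|\mathsf U_\delta X_k\|_4\le H$, we have $\|(\mathsf U_\delta X_k)^2-Y_k^2\|_2\le3H^{-8}$. Take $S=\sum_k\mathsf U_{t_k}(Y_k^2)$, and note that $18LH^{-8}\le H^{-1/2}$. ∎

### A.3 Constructing the polynomial

The case $K=\{0\}$ is trivial. Otherwise, restrict to the span of $K$, so that $p\le R^2$, and rescale so that $w(K)=1$. Since $0\in K$, we have $h_K\ge0$. For $\theta\in K$, the bound $\mathbb E\langle g,\theta\rangle_+\le1$ gives $\|\theta\|\le\sqrt{2\pi}$.

**Factorization.** We use the standard factorization of a lift (Gouveia et al., 2013). Write $K=\pi(\mathcal Z)$, where $\mathcal Z$ is the feasible set of the lift. After restricting to the range of a feasible matrix of maximal rank, $\mathcal Z$ contains some $Z_0\succ0$. Strong duality then gives, for each $\xi$, a matrix $A_*(\xi)\succeq0$ with
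$$h_K(\xi)-\langle\xi,\pi(Z)\rangle=\langle A_*(\xi),Z\rangle\qquad\text{for all }Z\in\mathcal Z .$$
The choice of least norm is semialgebraic, hence measurable. Taking $Z=Z_0$ shows that it is integrable.

Let $\bar A=\mathbb EA_*$ and work on its range. Set $A_0=\bar A^{-1/2}A_*\bar A^{-1/2}$. For $\theta\in K$, choose $Z$ with $\pi(Z)=\theta$ and set $B_\theta=\bar A^{1/2}Z\bar A^{1/2}$. Then, for almost every $\xi$,
$$h_K(\xi)-\langle\xi,\theta\rangle=\langle A_0(\xi),B_\theta\rangle.$$
Here $\mathbb EA_0=I$, and taking expectations gives $\operatorname{tr}B_\theta=1$.

**Truncation.** Let $H=(10R/\epsilon)^{10}$, with $\epsilon=1$ in part (a). Let $\chi=\mathbf 1\{\operatorname{tr}A_0\le H\}$ and $A=\chi A_0$. Since $\mathbb P(\chi=0)\le R/H$,
$$\|(1-\chi)\xi\|_2^2\le\sqrt3\,R^2\sqrt{R/H}\le(\epsilon/100)^2 .$$
Moreover,
$$\chi h_K-\langle\xi,\theta\rangle=\langle A,B_\theta\rangle-\langle(1-\chi)\xi,\theta\rangle .\tag{6}$$

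**Approximation.** Put $D=m/2$. For part (a), apply Lemma 3(a) with $\lambda=R^{-1/D}/2$. For part (b), apply Lemma 3(b) with $T=\epsilon/3$.

Let $\Pi$ be the $L^2$ projection onto polynomials of degree at most $m$. It fixes $S$. Applying $\Pi\mathsf U_T$ to (6) gives the polynomial identity
$$q_0(\xi)-e^{-T}\langle\xi,\theta\rangle=\langle S(\xi),B_\theta\rangle+\langle V(\xi),b_\theta\rangle,$$
where
$$q_0=\Pi\mathsf U_T(\chi h_K),\qquad V=\big(\Pi(\mathsf U_TA-S),\ -\Pi\mathsf U_T[(1-\chi)\xi]\big),\qquad b_\theta=(B_\theta,\theta).$$
We have $\mathbb Eq_0\le1$ and $\|b_\theta\|^2\le1+2\pi\le9$. Also $\|V\|_2\le\sigma$, with $\sigma=5$ in part (a) and $\sigma=\epsilon/50$ in part (b).

The error polynomial $V$ does not depend on $\theta$, so one correction absorbs it for all $\theta$:
$$\langle V,b_\theta\rangle+\frac3{2\sigma}\|V\|^2+\frac{3\sigma}2=\frac3{2\sigma}\Big\|V+\frac\sigma3b_\theta\Big\|^2+\frac\sigma6\big(9-\|b_\theta\|^2\big)\in\mathsf{SoS}_{2m}.$$
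Thus $q=e^T\big(q_0+\frac3{2\sigma}\|V\|^2+\frac{3\sigma}2\big)$ satisfies $q-\langle\xi,\theta\rangle\in\mathsf{SoS}_{2m}$ for every $\theta\in K$.

Finally, $\mathbb Eq\le e^T(1+3\sigma)$. This is at most $CR^{2/m}\log R$ in part (a) and at most $1+\epsilon$ in part (b). ∎

## B Proof of Theorem 1, Part I: the bound (2)

### B.1 Properties of the norm

**Lemma 4.** The function $\|\cdot\|_{(m)}$ is a seminorm. For every $p\times p$ matrix $J$ and every projection $P$,
$$\|MJ\|_{(m)}\le\|J\|_{\rm op}\|M\|_{(m)},\qquad\|MP\|_{(m)}\le\sqrt{\operatorname{rank}P}\;|M| .$$

*Proof.* Certificates $(q,\gamma)$ can be added and multiplied by positive scalars. If $\|J\|_{\rm op}\le1$, replace $q$ by
$$\xi\mapsto\mathbb Eq\big(J\xi+(I-JJ^\top)^{1/2}g\big).$$
This turns a certificate for $M$ into one for $MJ$ with the same value. Taking $J=-I$ gives symmetry. For the last bound, take $q=\lambda\|P\xi\|^2$ and $\gamma_i=\|M_i\|^2/(4\lambda)$, and optimize over $\lambda>0$. ∎

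**Lemma 5.** Let $n\ge(6p)^{2m}$. Let the random matrix $\Xi\in\mathbb R^{n\times p}$ satisfy $\mathbb Ee^{\langle U,\Xi\rangle}\le e^{\sigma^2\|U\|_F^2}$ for all $U$. With probability at least $1-2e^{-p}$,
$$n^{-1}|\langle\Xi,M\rangle|\le C\sigma\|M\|_{(m)}\quad\text{for all }M .$$

*Proof.* Let $\mathcal B=\{M:\|M\|_{(m)}<1\}$. Talagrand's comparison inequality (Vershynin, 2018, Section 8.6) states that, with probability at least $1-2e^{-u^2}$,
$$\sup_{M\in\mathcal B}|\langle\Xi,M\rangle|\le C\sigma\Big(w(\mathcal B)+u\sup_{M\in\mathcal B}\|M\|_F\Big).$$
We take $u=\sqrt p$ and bound both terms in parentheses by $Cn$. Fix $M\in\mathcal B$ and a certificate $(q,\gamma)$ of value at most $1$.

Let $v(\xi)$ list the orthonormal Hermite polynomials of degree at most $m$. There are at most $(2p)^m$ of them. Write $q=v^\top Qv$ with $Q\succeq0$, so that $\operatorname{tr}Q=\mathbb Eq$. For independent Gaussian vectors $g_i$,
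$$\frac1n\sum_i\langle g_i,M_i\rangle\le\frac1n\sum_i\big(q(g_i)+\gamma_i\big)\le1+\Big\|\frac1n\sum_iv(g_i)v(g_i)^\top-I\Big\|_F .$$
By (4), the last norm has mean square at most $\mathbb E\|v\|^4/n\le9^m(2p)^{2m}/n\le1$. Hence $w(\mathcal B)\le2n$.

Next, $q+\gamma_i\ge\langle\xi,M_i\rangle_+$, so $\sum_i\|M_i\|\le\sqrt{2\pi}\,n$. For $M_i\ne0$, put $b=pM_i/\|M_i\|$. By (4) and (5),
$$p\|M_i\|\le\mathbb Eq(g+b)+\gamma_i\le3^m\sqrt e\,p^{2m}+n\le2n .$$
Therefore $\|M\|_F^2\le\max_i\|M_i\|\sum_i\|M_i\|\le6n^2/p$. ∎

### B.2 One call to Fit

**Lemma 6.** Under the hypotheses of Theorem 1, there are $c_1=c_1(\alpha,\beta,d)\ge1$ and an event of probability at least $1-c/p^2$ on which the following holds. For every $\bar\theta$ and $\rho\ge1$ with $\|\theta^\star-\bar\theta\|_{(m)}\le\rho$, the output of Fit$(\bar\theta,\rho)$ satisfies
$$|\tilde\theta-\theta^\star|^2+\|\tilde\Theta-\Theta^\star\|_F^2\le c_1\rho .$$

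*Proof.* **The event.** Define
$$\varepsilon_{it}=x_{it}-\mathbb E[x_{it}\mid x_{i,-t}],\qquad\varepsilon'_{it}=x_{it}^2-\mathbb E[x_{it}^2\mid x_{i,-t}],\qquad\zeta_{it}=\frac{\varepsilon_{it}}{\operatorname{Var}(x_{it}\mid x_{i,-t})}.$$
These variables are bounded by $c$ and centered given $x_{i,-t}$. Moreover $\mathbb E[x_i\zeta_i^\top]=I$.

Properly color the graph of $\Theta^\star$ with $d+1$ colors. Given the variables of the other colors, the $\varepsilon_{it}$ of one color are independent and centered. The same holds for the $\zeta_{it}$. Hoeffding's lemma within colors and Hölder's inequality across colors show that Lemma 5 applies to the matrices $\varepsilon$ and $\zeta$, with $\sigma=c$.

Let $G$ have entries $G_{tu}=\frac2n\sum_i\varepsilon_{it}x_{iu}$ for $t\ne u$, and $G_{tt}=\frac1n\sum_i\varepsilon'_{it}$. The three matrices
$$G,\qquad\frac1n\sum_ix_i\zeta_i^\top-I,\qquad\frac1n\sum_i\big(\zeta_i\zeta_i^\top-\mathbb E\zeta_i\zeta_i^\top\big)$$
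have centered entries of variance at most $c/n$. Since $n\ge p^4$, all three have Frobenius norm at most $1/2$ with probability at least $1-c/p^2$.

We work on the intersection of these events. Subgaussianity gives $\mathbb E\zeta_i\zeta_i^\top\preceq cI$, so there $\frac1n\sum_i\zeta_i\zeta_i^\top\preceq cI$.

**Error in the local fields.** Put $\Gamma=\theta'-\theta^\star$, $\Delta=\Theta'-\Theta^\star$ and $u_i=\Gamma_i+2\Delta^\circ x_i$. Then $\|\Gamma\|_{(m)}\le2\rho$ and $\|\Delta^\circ\|_{\rm op}\le2\beta$.

The Hessian of $\psi_t$ is the covariance of $(x,x^2)$. It is bounded below on the box $|\eta|\le\alpha+2\beta$, $|b|\le\beta$. At binary coordinates only $\eta$ varies, and the same statement holds for that variable. Since the truth is feasible,
$$c^{-1}\Big(|u|^2+\sum_t\Delta_{tt}^2\Big)\le1+\frac1n\langle\varepsilon,\Gamma\rangle+\langle G,\Delta\rangle\le c\rho+\|\Delta\|_F .\tag{7}$$

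**Separating interactions from confounding.** By Lemmas 4 and 5,
$$\frac1n\sum_i\langle u_i,\Delta^\circ\zeta_i\rangle=\frac1n\langle\Gamma\Delta^\circ,\zeta\rangle+\frac2n\sum_ix_i^\top(\Delta^\circ)^2\zeta_i\ge-c\rho+\|\Delta^\circ\|_F^2 .$$
By Cauchy–Schwarz, the left side is at most $c|u|\,\|\Delta^\circ\|_F$. Hence $\|\Delta^\circ\|_F^2\le c(\rho+|u|^2)$. Together with (7), this gives $|u|^2+\|\Delta\|_F^2\le c(\rho+\|\Delta\|_F)$, and so
$$|u|^2+\|\Delta\|_F^2\le c\rho .$$

**Thresholding.** The best $d$-sparse approximation of a row of $\Theta'$ is at least as close to it as the corresponding row of $\Theta^\star$. By symmetry, $\|\Theta'-\tilde\Theta\|_F^2\le2\|\Delta\|_F^2$. Thus $\|\tilde\Theta-\Theta^\star\|_F\le3\|\Delta\|_F$.

Finally, $\tilde\theta_i-\theta_i^\star=u_i-2(\tilde\Theta-\Theta^\star)^\circ x_i$. The rows of $\tilde\Theta-\Theta^\star$ are $2d$-sparse, so
$$\|(\tilde\Theta-\Theta^\star)^\circ x_i\|^2\le2d\,\|\tilde\Theta-\Theta^\star\|_F^2 .$$
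The lemma follows. ∎

### B.3 The iteration

Work on the event of Lemma 6. Fix $\tau\ge\mathcal C_m(\theta^\star)$, and let $P$ attain the minimum in Definition 1. We show by induction that $|\tilde\theta-\theta^\star|\le r$. This holds initially. Note also that $r\ge10c_1\sqrt\tau$ throughout.

Round is feasible, with $B=P$ and $M=\theta^\star(I-P)$. For any solution, $\operatorname{rank}Q\le4\tau$ and $\|J\|_{\rm op}\le2$. Also,
$$\tilde\theta-\bar\theta=\big(\tilde\theta(I-B)-M\big)J,\qquad\bar\theta(I-Q)=MJ .$$
Hence $|\bar\theta-\theta^\star|\le3r$ and $\|\bar\theta(I-Q)\|_{(m)}\le2\tau$.

Let $P'$ project onto the sum of the ranges of $P$ and $Q$, so that $\operatorname{rank}P'\le5\tau$. Split $\theta^\star-\bar\theta$ along $P'$ and $I-P'$. Lemma 4 gives
$$\|\theta^\star-\bar\theta\|_{(m)}\le3r\sqrt{5\tau}+\tau+2\tau\le10\sqrt\tau\,r .$$
By Lemma 6, the new output is within $(10c_1\sqrt\tau\,r)^{1/2}$ of $(\theta^\star,\Theta^\star)$. This completes the induction.

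Each update replaces $r/(10c_1\sqrt\tau)$ by its square root. The loop therefore ends after $O(1+\log\log(3p))$ updates, with error at most $20c_1\sqrt\tau$.

Let $\tau^*<2\mathcal C_m(\theta^\star)$ be the first power of two that is at least $\mathcal C_m(\theta^\star)$. It passes the selection test, so the selected value is at most $\tau^*$. By the triangle inequality, the final error is at most $60c_1\sqrt{\tau^*}$. This proves (2). ∎

## C Proof of Theorem 1, Part II: the bound (3)

Let $K_0=K-K$ and $r=r_K$. We first find a projection $P$ with
$$\operatorname{rank}P\le8r^2,\qquad w\big((I-P)K_0\big)\le Cr^2\log p .\tag{8}$$

We use Pisier's inequality (Pisier, 1989, Chapter 2). For any seminorm $N$ on $\mathbb R^p$ and any $F:\mathbb R^p\to\mathbb R^p$ in $L^2$,
$$\mathbb EN(F^{=1}(g))^2\le C\log^2(2p)\;\mathbb EN(F(g))^2 .$$

The support function of $K_0\cap r\mathbb B$ is $\min_b\{h_{K_0}(\xi-b)+r\|b\|\}$. It is $r$-Lipschitz and has mean at most $r^2$. By the Gaussian Poincaré inequality, its second moment is at most $2r^4$. For a measurable minimizer $b(\xi)$, we get
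$$\mathbb Eh_{K_0}(g-b(g))^2\le2r^4,\qquad\mathbb E\|b(g)\|^2\le2r^2 .$$
Put $W=\mathbb E[b(g)g^\top]$. Bessel's inequality gives $\|W\|_F^2\le2r^2$. Pisier's inequality gives $\mathbb Eh_{K_0}((I-W)g)\le Cr^2\log p$.

At most $8r^2$ singular values of $W$ exceed $1/2$. So $(I-W)(I-W)^\top$ has at most $8r^2$ eigenvalues below $1/4$. Let $P$ project onto their eigenvectors. Then $I-P\preceq4(I-W)(I-W)^\top$, and Jensen's inequality gives
$$\mathbb Eh_{K_0}((I-P)g)\le2\,\mathbb Eh_{K_0}((I-W)g).$$
This proves (8).

Enlarge the range of $P$ to contain $\theta_1^\star$. This adds at most one to the rank and does not increase the width. Every row of $\theta^\star(I-P)$ now lies in $(I-P)K_0$. This set contains $0$ and has a lift of size $2R$.

The polynomial from Theorem 3, with all $\gamma_i=0$, is a certificate in Definition 1. Part (a) gives (3). Part (b), with $\epsilon=1$, gives the last assertion of Theorem 1. ∎

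## D Proof of Theorem 2

Fix $i$ and $\tilde a$, and drop these subscripts. Then $\hat f\propto fe^F$, where $F$ is the difference of the two exponents in (1), viewed as a function of $y$. With $\Delta=\hat\Theta-\Theta^\star$,
$$\operatorname{osc}_t(F)\le2|\hat\theta_{it}-\theta^\star_{it}|+4\|\Delta_t\|_1 .$$
The rows of $\Delta$ are $2d$-sparse, so $\sum_t\operatorname{osc}_t(F)^2\le ce_i^2$.

Let $\Phi(\lambda)=\log\mathbb E_fe^{\lambda(F-\mathbb E_fF)}$. Then
$$\mathsf{KL}(f\|\hat f)=\Phi(1)\le\sum_t\operatorname{osc}_t(F)\le c\sqrt p\,e_i .$$

Under Assumption 2, $\Phi(\lambda)\le c\kappa\lambda^2e_i^2$, which gives the second bound. Since $\Phi$ is convex and nonnegative,
$$\mathsf{KL}(\hat f\|f)=\Phi'(1)-\Phi(1)\le\Phi(2).$$
The Donsker–Varadhan inequality gives $\langle u,\hat\mu-\mu\rangle\le\Phi(2)+4\kappa\|u\|^2$ for every $u$. Optimizing over $u$ yields $\|\hat\mu-\mu\|^2\le16\kappa\,\Phi(2)$. ∎

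## E Proof of Proposition 1

We use the standard device of hiding a moment-matching distribution on unknown coordinates.

Evaluate a uniform polynomial of degree less than $m$ over $\mathbb F_\ell$ at all $\ell$ points, and keep one bit of each value. This gives an $m$-wise independent vector $\sigma\in\{\pm1\}^\ell$ that takes at most $R$ values. For an injection $S:\{1,\dots,\ell\}\to\{1,\dots,p\}$, let $\theta$ equal $\sigma_j$ at coordinate $S(j)$ and zero elsewhere. The convex hull $K$ of these vectors has $r_K^2\le2\sqrt{2\ell\log R}$. It suffices to prove a risk lower bound of $\ell/4$, on average over uniform $S$.

**The queries reveal little.** Let $1+L_S$ be the density of $x$ relative to the uniform distribution. Its Fourier coefficients have magnitude at most $1$. Those of $L_S$ are supported on subsets of the image of $S$ of size greater than $m$.

If the images of $S$ and $S'$ share $j$ points, then $|\langle L_S,L_{S'}\rangle|\le2^j\mathbf 1\{j>m\}$. For independent $S,S'$, this gives
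$$\mathbb E\langle L_S,L_{S'}\rangle^2\le\sum_{j>m}\frac{(4\ell^2/p)^j}{j!}\le p^{-m/2}.$$
For any query $\phi$, Cauchy–Schwarz yields
$$\mathbb E_S\langle\phi,L_S\rangle^2=\langle\phi\otimes\phi,\ \mathbb E_SL_S\otimes L_S\rangle\le p^{-m/4}.$$

Fix the algorithm's random choices, and answer every query with its mean under the uniform distribution. By Markov's inequality and a union bound, all answers are valid except for a fraction $p^{-m/16}\le1/16$ of the injections $S$. The resulting rule $\hat\theta(x)$ does not depend on $S$. Project its values onto $\sqrt\ell\,\mathbb B$. This cannot increase its error, and it bounds the squared error by $4\ell$.

**One sample reveals little.** Condition on $x$, on $\sigma$, and on all values of $S$ except $S(j)$. The posterior of $S(j)$ is proportional to $1+\sigma_jx_t\tanh1$ on the remaining coordinates $t$. Hence
$$\pi_t:=\mathbb P(\theta_t\ne0\mid x)\le e^2\ell/(p-\ell)\le1/2 .$$
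It follows that $\|\mathbb E[\theta\mid x]\|^2\le\sum_t\pi_t^2\le\ell/2$. Every rule that does not depend on $S$ therefore has average risk at least $\ell/2$. The exceptional injections contribute at most $\ell/4$, which leaves at least $\ell/4$. ∎

## F Proof of Proposition 2

The set $K$ contains $0$ by convexity. Take $m=2\lceil\log R\rceil$, and let $q$ be given by Theorem 3(a). Then $q\in\mathsf{SoS}_{2m}$ and $W:=\mathbb Eq\le C\log R\cdot w(K)$.

Let $\tilde q=\mathsf U_tq$ with $e^{-2t}=1/m$. Then $\tilde q(\xi)\ge\langle\xi,\theta\rangle/\sqrt m$ for every $\theta\in K$. Hypercontractivity, interpolation and (4) give
$$\|\tilde q\|_2\le\|q\|_{1+1/m}\le W\,(3^m)^{2/(m+1)}\le9W .$$

Let $z,z'$ be independent and uniform on $\{\pm s^{-1/2}\}^s$, and put $\lambda=(s/6m)^{3/4}$. For $j\le2m$, Khintchine's inequality gives $\mathbb E\langle z,z'\rangle^{3j}\le(6m/s)^{3j/2}=\lambda^{-2j}$. By (5),
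$$\lambda/\sqrt m\le\mathbb E\tilde q(g+\lambda z^{\otimes3})\le9\sqrt e\,W .$$
Hence $W\ge s^{3/4}m^{-5/4}/C$, and the claim follows. ∎

## References

- Athey, Bayati, Doudchenko, Imbens, Khosravi (2021). Matrix completion methods for causal panel data models. *JASA*.
- Barak, Moitra (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Besag (1975). Statistical analysis of non-lattice data. *The Statistician*.
- Dagan, Daskalakis, Dikkala, Kandiros (2021). Learning Ising models from one or multiple samples. *STOC*.
- Diakonikolas, Hopkins, Pensia, Tiegel (2025). SoS certifiability of subgaussian distributions and its algorithmic applications. *STOC*.
- Dwivedi, Tian, Tomkins, Klasnja, Murphy, Shah (2022). Counterfactual inference for sequential experiments. Preprint.
- Epperson (1989). The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.*
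- Gouveia, Parrilo, Thomas (2013). Lifts of convex sets and cone factorizations. *Math. Oper. Res.*
- Hazan, Ma (2016). A non-generative framework and convex relaxations for unsupervised learning. *NeurIPS*.
- Hopkins, Kothari, Potechin, Raghavendra, Schramm, Steurer (2017). The power of sum-of-squares for detecting hidden structures. *FOCS*.
- Kothari, Meka, Raghavendra (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*.
- Külske (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Comm. Math. Phys.*
- Kunisky, Wein, Bandeira (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. Preprint.
- Lee, Raghavendra, Steurer (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*.
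- Lepski (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Miclo (1997). Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*.
- Paschalidis, Daskalakis, Shah (2026). Causal inference for sequential settings under interference and latent confounding. arXiv:2607.14940.
- Pisier (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge.
- Shah, Dwivedi, Shah, Wornell (2022). On counterfactual inference with unobserved confounding. arXiv:2211.08209.
- Sood, Shah (2026a). Causal inference with unobserved confounding: a mixture learning perspective. arXiv:2609.23219.
- Sood, Shah (2026b). Learning mixtures of exponential family. arXiv:2611.15698.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge.
- Wainwright (2019). *High-Dimensional Statistics*. Cambridge.
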